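\documentclass[10pt]{amsart}
\usepackage{amssymb}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\js}{\langle s\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hau}[2]{(\mathcal{H}_{#1,#2})}


\begin{document}

\title[Bilinear stabilization by a vanishing gain]{Optimal polynomial stabilization of weakly observable bilinear systems by a vanishing gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how fast a scalar control can stabilize the system $y'=Ay-p(t)By$ when exact observability fails. Here $A$ generates a contraction semigroup on a Hilbert space, $B$ is bounded, and the data are bounded in $D(A)$. If $B=B^*\ge0$ satisfies a Hautus inequality with exponents $\alpha\ge\beta\ge0$, $\alpha>0$, the feedback $p=\|y\|^{\alpha-\beta}$ gives $\|y(t)\|=O(t^{-1/(\alpha+\beta)})$. Under this hypothesis no nonnegative control can guarantee more, and constant gains guarantee only $t^{-1/(2\alpha)}$. For the wave equation with damping $p(t)a(x)u_t$, where $a\ge0$ is bounded, the feedback $p=\|y\|$ gives the rate $1/t$ if and only if the Schr\"odinger equation is observable through $a$. This covers every such $a\ne0$ on the standard two-torus, where, if $a$ vanishes near a closed geodesic, no control acting on the support of $a$ gives a better rate. For sign-changing $a$ on a cube, with uniformly positive eigenfunction averages, we find the exact decay exponent for regular data under the gain $\mu/t$. This decay can occur although every nonzero constant gain is unstable.
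\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

In many vibrating structures the position and the shape of a damper are fixed in advance, and only its strength can be adjusted. The control then multiplies the state, and the model is bilinear. We consider the system
\begin{equation}\label{S}
y'(t)=Ay(t)-p(t)By(t),\qquad y(0)=y_0,
\end{equation}
on a complex Hilbert space $H$. The operator $A$ generates a semigroup of contractions $S(t)$, the operator $B$ is bounded, and the real function $p$ is the control, also called the gain.

If $B=B^*\ge0$, the energy $E=\frac12\|y\|^2$ satisfies $E'\le-p\langle By,y\rangle$, so every nonnegative gain is dissipative. The classical choices are the feedbacks
$$
p_r(y)=\frac{\langle By,y\rangle}{\|y\|^r},\qquad p_r(0)=0,\qquad r\le2 .
$$
Ball and Slemrod \cite{BS} used $p_0$ to obtain weak stabilization. Under an exact observability inequality, $p_0$ gives $\|y(t)\|=O(t^{-1/2})$ \cite{Be,O1}, and $p_2$ gives exponential decay \cite{O2}. Ammari and Ouzahra \cite{AO}, following the linear theory of \cite{AT}, replaced exact observability by inequalities with a loss of derivatives. They obtained decay estimates for $p_0$ and $p_2$ with data in $D(A)$, which are logarithmic for the wave equation with an arbitrary damping region.

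These results estimate the decay produced by a given feedback. They leave open what the best attainable decay is, and whether a variable gain can do better than a constant one. We address both questions.

\medskip

Put $\|z\|_k=\sum_{j=0}^k\|A^jz\|$ and $\js=\max(1,|s|)$. We say that a feedback \emph{has the rate} $t^{-1/\sigma}$ if, for every $L>0$, there is $C_L$ such that
$$
\|y(t)\|\le C_L(1+t)^{-1/\sigma}\qquad\text{whenever } t\ge0,\ \|y_0\|_1\le L .
$$
We express weak observability by the Hautus inequality (see \cite{Mi,CPSST}): there are $\delta,K>0$ such that, for all $s\in\R$ and $z\in D(A)$,
\begin{equation*}
\delta\|z\|^2\le \js^{2\beta}\re\langle Bz,z\rangle+K\js^{2\alpha}\|(is-A)z\|^2 .
\tag{$\mathcal{H}_{\alpha,\beta}$}
\end{equation*}
Informally, a state of frequency $s$ has to be watched for a time $\js^\alpha$, and during that time a fraction $\js^{-2\beta}$ of its energy is visible. The polynomial hypothesis of \cite{AO} implies such an inequality with $\alpha=\beta$ when $B=B^*\ge0$ (Remark \ref{remAO}). Waves on a torus satisfy it with $\alpha=1$ and $\beta=0$.

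For a constant gain, polynomial decay is characterized by the theorem of Borichev and Tomilov \cite{BT}. If $B=B^*\ge0$ and $\alpha\ge\beta$, then $\Hau\alpha\beta$ gives the rate $t^{-1/(2\alpha)}$ by Chill, Paunonen, Seifert, Stahn and Tomilov \cite{CPSST}; see also \cite{ATr}. For the wave equation with damping $a(x)u_t$, Anantharaman and L\'eautaud \cite{AL} showed that observability of the Schr\"odinger equation implies the rate $t^{-1/2}$. They also showed that on the two-torus the rate is at best $1/t$ when a geodesic misses the support of $a$. Between these bounds the answer depends on how $a$ vanishes \cite{AL,DK}. It is exactly $t^{-2/3}$ for the indicator function of a strip, by Nonnenmacher \cite[Appendix B]{AL} and Stahn \cite{St}. For arbitrary bounded $a\ge0$, $a\ne0$, the best estimate we know in the literature is $o(t^{-1/2})$ \cite{De}.

\medskip

We prove the following results. The first three assume $B=B^*\ge0$.
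\begin{enumerate}
\item For $0\le\gamma\le\sigma$, the feedback $g_\gamma(y)=\|y\|^\gamma$ has the rate $t^{-1/\sigma}$ if and only if
$$
\|(is-A+\js^{-\gamma}B)^{-1}\|\le C\js^\sigma,\qquad s\in\R .
$$
Under $\Hau\alpha\beta$, with $0\le\beta\le\alpha$ and $\alpha>0$, the feedback $g_{\alpha-\beta}$ has the rate $t^{-1/(\alpha+\beta)}$. Some systems satisfying $\Hau\alpha\beta$ admit no better rate, whatever nonnegative control is used (Theorem \ref{T1}).

\item For $r<2$, the feedback $p_r$ has the rate $t^{-1/(2-r)}$ if and only if $\Hau{2-r}0$ holds (Theorem \ref{T2}). In particular, the classical rate $t^{-1/2}$ of the quadratic feedback, for data bounded in $D(A)$, is equivalent to $\Hau20$.

\item For the wave equation, each of $g_1$ and $p_1$ has the rate $1/t$ if and only if the Schr\"odinger equation is observable (Theorem \ref{T4}). On the standard two-torus this holds for every bounded $a\ge0$, $a\ne0$. If $a$ vanishes near a closed geodesic, no distributed control acting on the support of $a$ achieves a uniform rate $o(1/t)$ (Theorem \ref{T5}).

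\item Under $\Hau\alpha0$, the gain $\mu/t$ gives polynomial decay for sufficiently regular data, with no sign or symmetry condition on $B$ (Theorem \ref{T3}). For waves on a cube, the optimal decay exponent of the energy is $\mu\inf\int a|\varphi|^2$, the infimum being taken over normalized eigenfunctions, provided that it is positive (Theorem \ref{T6}).
\end{enumerate}

Thus the gap between $t^{-1/2}$ and $1/t$ on the torus closes once a scalar gain is allowed to vary. The reason is that a strong damper reflects the waves that approach it slowly. A weaker one lets them enter, and for regular data the norm of the state indicates the frequency to which the gain should be tuned. We make no claim on the question of \cite{AL} whether a constant gain can reach the rate $1/t$.

Energy-dependent gains and the gain $\mu/t$ are familiar in other settings. See \cite{CDM} and its references for the former, and \cite{Wi,Kl} for the latter, with damping acting everywhere or under geometric control. We pass from resolvent estimates to time-dependent ones by the Fourier transform in time, as Burq and Zworski do \cite{BZ1}. The comparison of two evolutions with the same initial state goes back to Haraux \cite{Ha}.

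Section 2 contains the abstract theorems, and Section 3 their applications to the wave equation.

\section{Stabilization results and decay estimates}

We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ if also $g\lesssim f$. Constants may depend on the system, on the exponents and on the bound $L$ for the data. Until Subsection \ref{further} we assume $B=B^*\ge0$ and write
$$
G=B^{1/2},\qquad A_q=A-qB,\qquad R(s,q)=\|(is-A_q)^{-1}\|\quad(q>0).
$$
We set $R(s,q)=\infty$ if $is$ belongs to the spectrum of $A_q$. Such a point lies on the boundary of the spectrum, so it is an approximate eigenvalue. Hence, in all cases,
$$
R(s,q)^{-1}=\inf\{\|(is-A_q)z\|:\ z\in D(A),\ \|z\|=1\}.
$$

\subsection{Preliminary}

Since $A$ is dissipative, every mild solution of $w'=Aw+f$ satisfies
\begin{equation}\label{mild}
\|w(t)\|^2\le\|w(\tau)\|^2+2\int_\tau^t\re\langle f,w\rangle,\qquad \tau\le t .
\end{equation}

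\begin{lem}\label{L1}
Let $\gamma\ge0$, and let $p$ be $g_\gamma$ or $p_{2-\gamma}$. Then \eqref{S} has a unique global mild solution, and
\begin{equation}\label{diss}
\|y(t)\|^2+2\int_\tau^tp\,\|Gy\|^2\le\|y(\tau)\|^2,\qquad 0\le\tau\le t .
\end{equation}
If $\|y_0\|_1\le L$, then, as long as it does not vanish, $y$ is a classical solution and $\|y'\|+\|Ay\|\le N$, where $N$ depends only on $L$, $\gamma$ and $\|B\|$.
\end{lem}

\begin{proof}
The map $F(y)=p(y)By$ is smooth over $\R$ away from $0$, with $\|DF(y)\|\lesssim\|y\|^\gamma$. It is therefore Lipschitz on bounded sets. This gives local existence and uniqueness, and \eqref{mild} gives \eqref{diss} and global existence.

Let $y_0\in D(A)$. While $n=\|y\|$ is positive, $y$ is classical and $y'$ is a mild solution of the differentiated equation \cite[Theorem 6.1.5 and its proof]{Pa}. By \eqref{mild} and $pB\ge0$,
$$
\|y'(t)\|^2\le\|y'(0)\|^2-2\int_0^tp'\re\langle By,y'\rangle .
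$$
For $g_\gamma$ we have $p'=\gamma n^{\gamma-1}n'$. For $p_{2-\gamma}$ we have
$$
p'=(\gamma-2)n^{\gamma-3}n'\langle By,y\rangle+2n^{\gamma-2}\re\langle By,y'\rangle ,
$$
and the last term makes a nonpositive contribution. In both cases
$$
\|y'(t)\|^2\le\|y'(0)\|^2+C\int_0^tn^\gamma|n'|\,\|y'\| .
$$
Since $n$ is nonincreasing, $\int n^\gamma|n'|\le L^{\gamma+1}$. Taking suprema bounds $y'$, and the equation then bounds $Ay$.
\end{proof}

The next estimates are of a standard kind; compare \cite[Section 2]{CPSST}.

\begin{lem}\label{L2}
For $z\in D(A)$ we have
\begin{equation}\label{r1}
q\|Gz\|^2\le\|(is-A_q)z\|\,\|z\| .
\end{equation}
If $R=R(s,q)$ is finite and $(is-A_q)z=f+Gh$, then
\begin{equation}\label{r2}
\|z\|\le R\|f\|+(R/q)^{1/2}\|h\| .
\end{equation}
Moreover $R(s,q')\le3(q/q')R(s,q)$ for $0<q'\le q$.
\end{lem}

\begin{proof}
Inequality \eqref{r1} follows by taking the real part of $\langle(is-A_q)z,z\rangle$. The same inequality for $A^*$ gives $\|G(-is-A_q^*)^{-1}\|^2\le R/q$, and \eqref{r2} follows by duality. Finally, let $(is-A_{q'})z=f$. Then $(is-A_q)z=f+(q-q')Bz$, so
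$$
\|z\|\le R\|f\|+(Rq)^{1/2}\|Gz\|\le R\|f\|+\frac{Rq}{2q'}\|f\|+\frac12\|z\| .\qedhere
$$
\end{proof}

We denote by $\widehat v$ the unitary Fourier transform in time. If $v$ has compact support and belongs to $H^1(\R;H)\cap L^2(\R;D(A))$, then $\widehat v(s)\in D(A)$, and $(is-A)\widehat v$ is the transform of $v'-Av$.

\begin{lem}\label{L3}
Let $I=[t_0,t_0+T]$ with $T\ge1$, and let $\chi(t)=\sin(\pi(t-t_0)/T)\mathbf 1_I(t)$. Suppose that $Y\in C^1(I;H)$ satisfies $\frac12\le\|Y\|\le2$ and $\|Y'\|\le N_0$. If $\Lambda\ge4(N_0+2\pi)$, then
$$
\int_{|s|\le\Lambda}\|\widehat{\chi Y}(s)\|^2ds\ge\frac T{16}.
$$
\end{lem}

\begin{proof}
We have $\|\chi Y\|_{L^2}^2\ge T/8$. The frequencies $|s|>\Lambda$ contribute at most
$$
\Lambda^{-2}\|(\chi Y)'\|_{L^2}^2\le\Lambda^{-2}(N_0+2\pi)^2\,T/2\le T/32.\qedhere
$$
\end{proof}

To prove that a feedback has the rate $t^{-1/\sigma}$, it suffices to show that
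\begin{equation}\label{half}
|J|\lesssim\eps^{-\sigma}\quad\text{for every compact interval $J$ on which }\eps\le\|y\|\le2\eps .
\end{equation}
Indeed $\|y\|$ is nonincreasing, so one can sum over $\eps=2^{-j}L$. When proving \eqref{half} we have $\eps\le L$, and we use the notation
\begin{equation}\label{norm}
Y=y/\eps,\qquad \Lambda=4(N+\|B\|L+2\pi L)/\eps\ \ge1 .
\end{equation}
The last lemma is used for the converse statements.

\begin{lem}\label{L4}
Let $p$ be as in Lemma \ref{L1}, and suppose that it has the rate $t^{-1/\sigma}$. Let $s\in\R$, $\lambda=\js$ and $0<q\le1$. Let $z\in D(A)$ be a unit vector with $\eta:=\|(is-A_q)z\|\le1$. Let $y$ be the solution with $y_0=z/\lambda$, put $Y=\lambda y$, and let $\tau$ be the first time at which $\|Y\|=\frac12$. Then $\tau\lesssim\lambda^\sigma$ and
\begin{equation}\label{conv}
\frac18\le\int_0^\tau\Big((p+q)\|GY\|\,\|Gz\|-p\|GY\|^2+2\eta\Big)dt .
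\end{equation}
\end{lem}

\begin{proof}
We have $\|y_0\|_1\le3+\|B\|$, so the decay estimate gives $\tau\lesssim\lambda^\sigma$. The difference $h=Y-e^{ist}z$ satisfies $\|h\|\le2$ and
$$
h'=Ah-pBY+qe^{ist}Bz-e^{ist}(is-A_q)z .
$$
Apply \eqref{mild}, using $h(0)=0$ and $\|h(\tau)\|\ge\frac12$.
\end{proof}

\subsection{The case of energy-dependent control}

We first consider the closed-loop system
$$
y'=Ay-\|y\|^\gamma By .
$$

\begin{thm}\label{T1}
Suppose that:
\begin{enumerate}
\item[(i)] $A$ generates a semigroup of contractions,
\item[(ii)] $B$ is bounded, self-adjoint and nonnegative.
\end{enumerate}
\begin{enumerate}
\item Let $\sigma>0$ and $0\le\gamma\le\sigma$. The feedback $g_\gamma$ has the rate $t^{-1/\sigma}$ if and only if
\begin{equation}\label{res}
R(s,\js^{-\gamma})\lesssim\js^\sigma,\qquad s\in\R .
\end{equation}
\item Let $\alpha>0$ and $0\le\beta\le\alpha$. If $\Hau\alpha\beta$ holds, then $g_{\alpha-\beta}$ has the rate $t^{-1/(\alpha+\beta)}$.
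\item For each such $(\alpha,\beta)$ there are a skew-adjoint $A$ with compact resolvent, an orthogonal projection $B$ satisfying $\Hau\alpha\beta$, and $c>0$ with the following property. For every $t\ge1$ there is $y_0$ with $\|y_0\|_1\le1$ such that
$$
\|y(t)\|\ge c\,t^{-1/(\alpha+\beta)}\qquad\text{for every nonnegative }p\in L^1(0,t).
$$
For this system no constant gain has a rate $t^{-1/\sigma}$ with $\sigma<2\alpha$.
\end{enumerate}
\end{thm}

\begin{rem}
For $\gamma=0$, the first assertion is the theorem of \cite{BT} for contraction semigroups. In the third assertion the control may be unbounded and may depend on $y_0$ in any way. All nonnegative static and dynamic feedbacks are therefore included.
\end{rem}

\begin{proof}
{\it Proof of the first assertion.}
Assume \eqref{res}. Let $J$ be as in \eqref{half}; we may suppose that its length $T$ is at least $1$. With the notation \eqref{norm}, put $q=\Lambda^{-\gamma}$. Then $p\asymp q$ on $J$. Since $\gamma\le\sigma$, Lemma \ref{L2} gives
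$$
R(s,q)\lesssim\Lambda^\gamma\js^{\sigma-\gamma}\le\Lambda^\sigma,\qquad|s|\le\Lambda .
$$
Let $v=\chi Y$, where $\chi$ is the cutoff of Lemma \ref{L3} for $J$. Then
$$
v'-A_qv=\chi'Y+Gh,\qquad h=(q-p)\chi GY .
$$
We have $\|\chi'Y\|_{L^2}^2\lesssim1/T$ and, by \eqref{diss},
$$
q^{-1}\|h\|_{L^2}^2\lesssim\int_Jp\,\|GY\|^2\le2 .
$$
Apply \eqref{r2} to $\widehat v(s)$, square, and integrate over $|s|\le\Lambda$. By Lemma \ref{L3},
$$
T\lesssim\Lambda^{2\sigma}/T+\Lambda^\sigma .
$$
Thus $T\lesssim\Lambda^\sigma$, which is \eqref{half}.

Conversely, suppose that $g_\gamma$ has the rate $t^{-1/\sigma}$. Use Lemma \ref{L4} with $q=\lambda^{-\gamma}$. On $[0,\tau]$ we have $2^{-\gamma}q\le p\le q$. By \eqref{r1}, the integrand in \eqref{conv} is at most
$$
\frac{(p+q)^2}{4p}\|Gz\|^2+2\eta\le(2^\gamma+2)\eta .
$$
Hence $\eta\gtrsim\lambda^{-\sigma}$. This is also true when $\eta>1$, so \eqref{res} holds.

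\medskip

{\it Proof of the second assertion.}
Let $\lambda=\js$, $q=\lambda^{\beta-\alpha}$ and $(is-A_q)z=f$. Then $(is-A)z=f-qBz$. By $\Hau\alpha\beta$ and \eqref{r1},
$$
\|z\|^2\lesssim\lambda^{2\alpha}\|f\|^2+\lambda^{2\beta}\|Gz\|^2\le\lambda^{2\alpha}\|f\|^2+\lambda^{\alpha+\beta}\|f\|\,\|z\| .
$$
So \eqref{res} holds with $\gamma=\alpha-\beta$ and $\sigma=\alpha+\beta$.

\medskip

{\it Proof of the third assertion.}
On $H=\bigoplus_{n\ge1}\mathbb C^2$, let $A$ and $B$ have the blocks
$$
A_n=i\begin{pmatrix}n&\kappa\\ \kappa&n+\omega\end{pmatrix},\qquad
B_n=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad \kappa=n^{-\alpha},\quad\omega=n^{\beta-\alpha}.
$$
Put $x=s-n$ and write $(is-A_n)(u,v)=i(f_1,f_2)$, so that
$$
f_1=xu-\kappa v,\qquad f_2=-\kappa u+(x-\omega)v .
$$
Then
$$
|u|\le\begin{cases}
|f_1|+|v|,&|x|\ge1,\\
n^\alpha|f_1|+|v|,&\kappa\le|x|\le1,\\
n^\alpha|f_2|+2n^\beta|v|,&|x|\le\kappa .
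\end{cases}
$$
In the last two cases $n\le2\js$. Squaring and summing over $n$ gives $\Hau\alpha\beta$.

Let $p\ge0$. The solution issued from the vector $(1,0)$ of the $n$th block is $e^{int}(u,v)$, where
$$
u'=i\kappa v,\qquad v'=i\kappa u+(i\omega-p)v,\qquad|u|\le1 .
$$
Therefore
$$
v(t)=i\kappa\int_0^te^{i\omega(t-\tau)}h(\tau)u(\tau)\,d\tau,\qquad h(\tau)=\exp\Big(-\int_\tau^tp\Big).
$$
The function $h$ is positive and nondecreasing, and $h(t)=1$. Put $V(t)=\int_0^t|u'|$. An integration by parts gives $|v|\le(\kappa/\omega)(2+V)$, that is,
$$
V'\le n^{-\alpha-\beta}(2+V).
$$
For $t\le n^{\alpha+\beta}/5$ we obtain $V\le2(e^{1/5}-1)<\frac12$, and hence $|u|\ge\frac12$. The initial vector has $\|\cdot\|_1$-norm at most $3n$. Dividing it by $3n$ and taking $n=\lceil(5t)^{1/(\alpha+\beta)}\rceil$ proves the lower bound.

If $p$ is a constant $q>0$, then $|v|\le\kappa/q$, so $|u|\ge\frac12$ for $t\le qn^{2\alpha}/2$. This excludes $\sigma<2\alpha$. Constants $q\le0$ give no decay.
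\end{proof}

\subsection{The case of quadratic and normalized controls}

The gain $p_r(y(t))$ may oscillate and may vanish while $y$ does not. It is no longer comparable to a constant, and a different argument is needed.

\begin{thm}\label{T2}
Suppose that:
\begin{enumerate}
\item[(i)] $A$ generates a semigroup of contractions,
\item[(ii)] $B$ is bounded, self-adjoint and nonnegative.
\end{enumerate}
Let $r\le2$ and $\gamma=2-r$.
\begin{enumerate}
\item If $\Hau\alpha\beta$ holds with $\alpha>0$ and $0\le\beta\le\alpha$, then $p_r$ has the rate $t^{-1/\sigma}$, where
$$
\sigma=\max\Big\{\gamma+4\beta,\ \frac{4\alpha+\beta-\gamma}3\Big\}.
$$
\item If $p_r$ has the rate $t^{-1/\sigma}$ for some $\sigma>0$, then $R(s,\js^{-(\sigma+\gamma)/2})\lesssim\js^\sigma$.
\item For $r<2$ the following are equivalent: $p_r$ has the rate $t^{-1/\gamma}$; $g_\gamma$ has the rate $t^{-1/\gamma}$; $\Hau\gamma0$ holds.
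\end{enumerate}
\end{thm}

\begin{proof}
{\it Proof of the first assertion.}
Let $J$ be as in \eqref{half}, use \eqref{norm}, and put
$$
g=\eps^\gamma,\qquad M=\Lambda^\alpha,\qquad m=\Lambda^\beta,\qquad q=m/M\le1 .
$$
On $J$ we have $p\asymp g\|GY\|^2$. Let $I=[t_0,t_0+T]\subset J$, where $T=K_0M$ and the constant $K_0\ge1$ is fixed below. Lebesgue norms are taken over $I$. Let
$$
\mathcal D=\|Y(t_0)\|^2-\|Y(t_0+T)\|^2 .
$$
By \eqref{diss} and H\"older's inequality,
\begin{equation}\label{GY}
\|GY\|_{L^4}\lesssim(\mathcal D/g)^{1/4},\qquad\|GY\|_{L^2}\lesssim(T\mathcal D/g)^{1/4}.
\end{equation}

We compare $Y$ with the solution of $Z'=A_qZ$, $Z(t_0)=Y(t_0)$. Since $A_q$ generates contractions, $\|Z\|\le2$ and $\|Z'\|\le(N+\|B\|L)/\eps$. The difference $h=Y-Z$ solves
$$
h'=A_qh+(q-p)BY,\qquad h(t_0)=0 .
$$
Put $X^2=\sup_I\|h\|^2+q\|Gh\|_{L^2}^2$. Then $\|Gh\|_{L^2}\le q^{-1/2}X$ and $\|Gh\|_{L^4}\lesssim q^{-1/4}X$. By \eqref{mild},
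$$
X^2\le3\int_I(q+p)\|GY\|\,\|Gh\|\lesssim\Big(q^{1/2}\|GY\|_{L^2}+gq^{-1/4}\|GY\|_{L^4}^3\Big)X .
$$
Together with \eqref{GY}, this yields
\begin{equation}\label{Xi}
X+q^{1/2}\|GZ\|_{L^2}\lesssim\Xi:=\Big(\frac{q^2T\mathcal D}g\Big)^{1/4}+\Big(\frac{g\mathcal D^3}q\Big)^{1/4}.
\end{equation}

We claim that $\Xi^2\gtrsim1/m$. This is clear if $X\ge\frac12$. Otherwise $\|Z\|\ge\frac12$ on $I$, and Lemma \ref{L3} applies to $Z$. The function $v=\chi Z$ satisfies $v'-Av=\chi'Z-q\chi BZ$. Apply $\Hau\alpha\beta$ to $\widehat v(s)$ and integrate over $|s|\le\Lambda$. Since $Mq=m$, we get
$$
T\le C_0\big(M^2/T+m^2\|GZ\|_{L^2}^2\big),
$$
where $C_0$ depends only on $\delta$, $K$ and $\|B\|$. Fix $K_0$ with $K_0^2\ge2C_0$. The first term is then absorbed, and \eqref{Xi} gives $M\lesssim m^2\Xi^2/q=Mm\,\Xi^2$. This proves the claim.

One of the two terms of $\Xi$ is thus $\gtrsim m^{-1/2}$, which means that
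$$
\mathcal D\gtrsim\min\{gM/m^4,\ (gMm)^{-1/3}\}.
$$
The sum of the numbers $\mathcal D$ over nonoverlapping subintervals of $J$ is at most $4$. Consequently
$$
|J|\lesssim M+m^4/g+(gmM^4)^{1/3}\lesssim\eps^{-\alpha}+\eps^{-(\gamma+4\beta)}+\eps^{-(4\alpha+\beta-\gamma)/3}.
$$
Averaging the two entries in the definition of $\sigma$ with weights $\frac14$ and $\frac34$ shows that $\sigma\ge\alpha$. Hence \eqref{half} holds.

\medskip

{\it Proof of the second assertion.}
Use Lemma \ref{L4} with $q=\lambda^{-(\sigma+\gamma)/2}$, and put $g=\lambda^{-\gamma}$. On $[0,\tau]$ we have $p\asymp g\|GY\|^2$. By Young's inequality and \eqref{r1}, the integrand in \eqref{conv} is bounded above by a constant times
$$
g\|Gz\|^4+g^{-1/3}(q\|Gz\|)^{4/3}+\eta\le\lambda^\sigma\eta^2+\lambda^{-\sigma/3}\eta^{2/3}+\eta .
$$
Since $\tau\lesssim\lambda^\sigma$, the number $\xi=\lambda^\sigma\eta$ satisfies $\xi^2+\xi^{2/3}+\xi\gtrsim1$. Thus $\eta\gtrsim\lambda^{-\sigma}$, as required.

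\medskip

{\it Proof of the third assertion.}
Under $\Hau\gamma0$, both rates follow from the first assertion and Theorem \ref{T1}. Conversely, either rate implies $R(s,\js^{-\gamma})\lesssim\js^\gamma$, by the second assertion or by Theorem \ref{T1}. Hence
$$
\|z\|\lesssim\js^\gamma\|(is-A)z\|+\|Bz\|,
$$
which gives $\Hau\gamma0$.
\end{proof}

\begin{rem}
For $\beta=0$, the exponent in the first assertion is sharp. If $A$ is skew-adjoint, then $\frac{d}{dt}\|y\|\ge-\|B\|^2\|y\|^{1+\gamma}$, which forces $\sigma\ge\gamma$. In the example of Theorem \ref{T1}, the vector $(1,i\kappa/(q-i\omega))$ shows that $R(n,q)\ge qn^{2\alpha}$. The second assertion then forces $\sigma\ge(4\alpha-\gamma)/3$.
\end{rem}

\begin{rem}\label{remAO}
The polynomial hypothesis of \cite{AO} reads
$$
\int_0^T\|GS(t)z\|^2dt\gtrsim\|z\|_-^2,\qquad\text{where }\|z\|\lesssim\|z\|_-^\theta\|z\|_1^{1-\theta}.
$$
It implies $\Hau\beta\beta$ with $\beta=(1-\theta)/\theta$. Indeed, if $\|z\|=1$ and $\eta=\|(is-A)z\|\le1$, then $\|z\|_-\gtrsim\js^{-\beta}$ and $\|S(t)z-e^{ist}z\|\le t\eta$. For $p_0$, Theorem \ref{T2} then returns the energy decay $t^{-\theta/(2-\theta)}$ of \cite{AO}. For $p_2$ it gives $t^{-\theta/(2-2\theta)}$. This is what the recursion in the proof of \cite[Theorem 2.2]{AO} yields, although the arXiv version states twice this exponent.
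\end{rem}

\subsection{Further result}\label{further}

We now drop the assumptions of sign and symmetry on $B$. For $\mu>0$, fix a real gain such that
\begin{equation}\label{gain}
p\in C^\infty([0,\infty)),\qquad p=0\ \text{near }0,\qquad p(t)=\mu/t\ \text{for }t\ge1 .
\end{equation}
The vanishing near $0$ avoids compatibility conditions between $B$ and the data.

\begin{thm}\label{T3}
Suppose that:
\begin{enumerate}
\item[(i)] $A$ generates a semigroup of contractions,
\item[(ii)] $B$ is bounded, and $\nu\ge0$ is such that $\re\langle Bz,z\rangle\ge-\nu\|z\|^2$ on $H$,
\item[(iii)] $p$ satisfies \eqref{gain}.
\end{enumerate}
\begin{enumerate}
\item Assume $\Hau\alpha0$ with $\alpha>0$ and with the constant $\delta$. Let $k\ge1$ be an integer, and let $0<\rho<\mu\delta$ satisfy $\rho\le k/\alpha-\mu\nu$. Then
$$
\|y(t)\|\le C(1+t)^{-\rho}\|y_0\|_k,\qquad t\ge0,\ y_0\in D(A^k).
$$
\item Assume that $A$ is skew-adjoint with compact resolvent and that $B=B^*$. Let $\delta_*$ be the infimum of $\langle B\phi,\phi\rangle$ over the unit eigenvectors of $A$. If $\rho>\mu\delta_*$, the data for which $\|y(t)\|=O(t^{-\rho})$ lie in a closed hyperplane of $H$.
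\end{enumerate}
\end{thm}

\begin{proof}
{\it Proof of the first assertion.}
Let $\|y_0\|_k=1$. Repeated use of the regularity theorem quoted in Lemma \ref{L1} shows that $y\in C^k([0,\infty);H)$. For $j\le k$, the derivative $y^{(j)}$ is the mild solution of
$$
z'=(A-pB)z-\sum_{l<j}\binom jl p^{(j-l)}By^{(l)},\qquad z(0)=A^jy_0 .
$$
The evolution operator of \eqref{S} from $\tau$ to $t$ has norm at most $(t/\tau)^{\mu\nu}$ for $t\ge\tau\ge1$. All derivatives of $p$ of positive order are integrable. By induction on $j$, the functions $y^{(j)}$ are uniformly bounded on $[0,1]$, and
\begin{equation}\label{der}
\|y^{(j)}(t)\|\lesssim t^{\mu\nu},\qquad t\ge1,\quad0\le j\le k .
\end{equation}

Fix $\rho_1\in(\rho,\mu\delta)$. For $T\ge2$ put
$$
w(t)=(t/T)^{\rho_1}(1+t/T)^{-\rho_1-\mu\nu-1},\qquad \mathcal I=\int_1^\infty w^2\|y\|^2\frac{dt}t .
$$
The integral is finite by \eqref{der}. We have $tw'\le\rho_1w$, and $|t^jw^{(j)}|\lesssim w$ uniformly in $T$. Also $\frac\mu t\re\langle By,y\rangle\le-\frac12(\|y\|^2)'$ for $t\ge1$. An integration by parts therefore gives
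\begin{equation}\label{up}
\int_1^\infty w^2\re\langle By,y\rangle\frac{dt}t\le\frac{\rho_1}\mu\,\mathcal I+CT^{-2\rho_1}.
\end{equation}

We now bound this integral from below. Choose a real $\zeta\in C_c^\infty((\frac12,2))$ with $\sum_{j\in\mathbb Z}\zeta(2^{-j}t)^2=1$ for $t>0$. Let $\eps\in(0,1)$, and let $j_0$ be the least integer with $\eps2^{j_0}\ge1$. For $j\ge j_0$ put
$$
v_j(t)=\zeta(2^{-j}t)\,t^{-1/2}w(t)y(t),\qquad\Lambda_j=(\eps2^j)^{1/\alpha}\ge1 .
$$
Apply $\Hau\alpha0$ to $\widehat v_j(s)$ for $|s|\le\Lambda_j$, and assumption (ii) for $|s|>\Lambda_j$. By Plancherel's theorem,
\begin{multline*}
\delta\|v_j\|_{L^2}^2\le\int\re\langle Bv_j,v_j\rangle\,dt+K\eps^24^j\|v_j'-Av_j\|_{L^2}^2\\
+(\delta+\nu)\Lambda_j^{-2k}\|v_j^{(k)}\|_{L^2}^2 .
\end{multline*}
The function $v_j$ is supported in $[2^{j-1},2^{j+1}]$. There, by \eqref{S}, \eqref{der} and $\rho\le k/\alpha-\mu\nu$,
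$$
2^j\|v_j'-Av_j\|\le Ct^{-1/2}w\|y\|,\qquad\Lambda_j^{-k}\|v_j^{(k)}\|\le C_\eps t^{-1/2-\rho}w ,
$$
where $C$ does not depend on $\eps$. We sum over $j\ge j_0$. The squared cutoffs add up to $1$ for $t\ge2^{j_0}$, and the interval $[1,2^{j_0}]$ contributes at most $C_\eps T^{-2\rho_1}$. Since $\int_0^\infty w^2t^{-1-2\rho}dt=CT^{-2\rho}$, we obtain
$$
\delta\,\mathcal I\le\int_1^\infty w^2\re\langle By,y\rangle\frac{dt}t+C\eps^2\mathcal I+C_\eps T^{-2\rho}.
$$
Fix $\eps$ with $C\eps^2<\delta-\rho_1/\mu$. Then \eqref{up} gives $\mathcal I\lesssim T^{-2\rho}$. For $t\in[T/2,T]$ we have $w(t)\gtrsim1$ and $\|y(T)\|\le2^{\mu\nu}\|y(t)\|$. Hence $\|y(T)\|^2\lesssim\mathcal I\lesssim T^{-2\rho}$.

\medskip

{\it Proof of the second assertion.}
Choose an eigenvalue $i\lambda$ of $A$, with spectral projection $\Pi$, such that the smallest eigenvalue $b$ of $\Pi B\Pi$ on $\Pi H$ satisfies $\mu b<\rho$. Let $\phi_0\in\Pi H$ be a corresponding unit eigenvector. We construct $\phi_n\in D(A)$ such that, for all $n\ge0$,
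$$
\Pi\big(n+\mu(B-b)\big)\phi_n=0,\qquad(i\lambda-A)\phi_{n+1}=\big(n+\mu(B-b)\big)\phi_n .
$$
The first equation holds for $n=0$. If it holds for $n$, the second determines $(1-\Pi)\phi_{n+1}$. The first equation for $n+1$ then determines $\Pi\phi_{n+1}$, because $n+1+\mu\Pi(B-b)\Pi\ge1$ on $\Pi H$.

Fix an integer $n_0>2\mu\|B\|$, and put $\psi_0(t)=e^{i\lambda t}\sum_{n=0}^{n_0}t^{\mu b-n}\phi_n$. For $t\ge1$,
$$
f:=\psi_0'-(A+pB)\psi_0=O(t^{\mu b-n_0-1}).
$$
Let $V(t,\tau)$ be the evolution operator of $\psi'=(A+pB)\psi$. It is defined and invertible for all $t,\tau\ge0$, and $\|V(t,\tau)\|\le(\tau/t)^{\mu\|B\|}$ for $1\le t\le\tau$. Therefore
$$
\psi(t)=\psi_0(t)+\int_t^\infty V(t,\tau)f(\tau)\,d\tau
$$
is an exact mild solution for $t\ge1$, and the integral is $O(t^{\mu b-n_0})$. Thus $\|\psi(t)\|\sim t^{\mu b}$, and $\psi$ extends to $t\ge0$ with $\psi(0)\ne0$. For every solution $y$ of \eqref{S}, the product $\langle y(t),\psi(t)\rangle$ is constant. If $\|y(t)\|=O(t^{-\rho})$, it tends to $0$, and so $y_0\perp\psi(0)$.
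\end{proof}

\section{Some applications}

Let $\Omega$ be a compact connected Riemannian manifold without boundary, or a bounded Lipschitz domain of $\R^d$ with the Dirichlet condition. For a real $a\in L^\infty(\Omega)$ we consider complex-valued solutions of
\begin{equation}\label{wave}
\left\{\begin{array}{ll}
u_{tt}-\Delta u+p(t)a(x)u_t=0&\text{in }\Omega\times(0,\infty),\\
u(\cdot,0)=u_0,\quad u_t(\cdot,0)=u_1&\text{in }\Omega .
\end{array}\right.
\end{equation}
Put $P=-\Delta$ and $y=(P^{1/2}u,u_t)$. Then \eqref{wave} has the form \eqref{S}, with
$$
H=(\ker P)^\perp\times L^2(\Omega),\qquad
A=\begin{pmatrix}0&P^{1/2}\\-P^{1/2}&0\end{pmatrix},\qquad
B=\begin{pmatrix}0&0\\0&a\end{pmatrix}.
$$
The operator $A$ is skew-adjoint with compact resolvent. Moreover
$$
\|y\|^2=2E=\int_\Omega|\nabla u|^2+|u_t|^2,\qquad\|y_0\|_1\asymp\|\Delta u_0\|_{L^2}+\|u_1\|_{H^1}.
$$

\subsection{Polynomial stabilization of the bilinear wave equation}

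For $a\ge0$, the Schr\"odinger equation is said to be observable through $a$ if there are $T,C>0$ such that
\begin{equation}\label{schr}
\|v\|_{L^2}^2\le C\int_0^T\!\!\int_\Omega a\,|e^{it\Delta}v|^2\,dx\,dt,\qquad v\in L^2(\Omega).
\end{equation}
By the wave packet criterion of \cite{RTTT}, this is equivalent to the following property, which makes sense for every real $a$.
\begin{enumerate}
\item[(W)] There are $\ell,\delta_0>0$ such that $\int_\Omega a|v|^2\ge\delta_0\|v\|_{L^2}^2$ for every sum $v$ of eigenfunctions of $P$ whose eigenvalues lie in an interval of length $\ell$.
\end{enumerate}
The next proposition is a form of the known link between the two equations; compare \cite{AL,CPSST}.

\begin{prop}\label{P1}
For real $a\in L^\infty(\Omega)$, property {\rm(W)} is equivalent to $\Hau10$. Under {\rm(W)}, one can take any $\delta<\delta_0/2$ in $\Hau10$.
\end{prop}

\begin{proof}
The eigenvectors of $A$ are $(\mp iv,v)$, with eigenvalue $\pm i\lambda$, where $Pv=\lambda^2v$ and $\lambda>0$, and $(0,v)$ with $v\in\ker P$. Let $\lambda_1$ be the least positive $\lambda$.

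Assume (W) and put $c=\min(1,\lambda_1/3,\ell/8)$. Write $z=z_0+z_1$, where $z_0=(w,v)$ is the component of $z$ in the spectral subspace of $-iA$ for the interval $[s-c/\js,\,s+c/\js]$. The eigenvalues in this interval are all positive, all negative, or zero. Hence $\|v\|^2\ge\frac12\|z_0\|^2$. Their squares differ by at most $8c$, so (W) gives $\langle Bz_0,z_0\rangle\ge\frac12\delta_0\|z_0\|^2$. For $\delta<\delta_0/2$, Young's inequality yields
$$
\langle Bz,z\rangle\ge\delta\|z\|^2-C\|z_1\|^2 .
$$
Since $\|z_1\|\le c^{-1}\js\|(is-A)z\|$, this proves $\Hau10$.

Conversely, assume $\Hau10$ and take $\ell<\lambda_1^2$. If the eigenvalues occurring in $v$ lie in $[s^2,s^2+\ell]$ with $s\ge\lambda_1$, then $z=(-iv,v)$ satisfies $\|(is-A)z\|\le\ell\|z\|/(2s)$. For small $\ell$ the last term of $\Hau10$ is absorbed. The only other case is $v\in\ker P$, where we take $z=(0,v)$ and $s=0$.
\end{proof}

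\begin{thm}\label{T4}
Suppose that $a\in L^\infty(\Omega)$ and $a\ge0$. The following are equivalent.
\begin{enumerate}
\item[(a)] The Schr\"odinger equation is observable through $a$.
\item[(b)] With the feedback $p=(2E)^{1/2}$, we have $E(t)=O(t^{-2})$, uniformly for data bounded in $D(A)$.
\item[(c)] The same holds with the feedback $p=(2E)^{-1/2}\int_\Omega a|u_t|^2$.
\end{enumerate}
Under these conditions we also have:
\begin{enumerate}
\item The feedback $p_0$ gives $E(t)=O(t^{-1})$, and $p_2$ gives $E(t)=O(t^{-3/2})$, uniformly for data bounded in $D(A)$.
\item For every integer $k\ge1$ and all sufficiently large $\mu$, the gain \eqref{gain} gives $E(t)\le C(1+t)^{-2k}\|y_0\|_k^2$ for $y_0\in D(A^k)$.
\end{enumerate}
\end{thm}

\begin{proof}
By Proposition \ref{P1}, (a) is equivalent to $\Hau10$. The equivalence with (b) and (c) is the third assertion of Theorem \ref{T2} with $r=1$. Its first assertion gives $\sigma=2$ for $r=0$, and $\sigma=4/3$ for $r=2$. The last statement is Theorem \ref{T3} with $\nu=0$, $\rho=k$ and $\mu>k/\delta$.
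\end{proof}

Condition (a) is known in the following cases:
\begin{itemize}
\item on the standard two-torus, for every nonzero bounded $a\ge0$ \cite{BZ2}, and hence on the square by odd reflection;
\item on the standard torus of any dimension, if $a$ has a positive lower bound on a nonempty open set (see \cite{AM});
\item on the disk, if $a$ has a positive lower bound near a boundary point \cite{ALM}.
\end{itemize}
For example, let $a$ be the indicator function of a strip along one side of a square. Constant gains give exactly the energy rate $t^{-4/3}$ \cite{St}. The normalized feedback $p_2$ gives $O(t^{-3/2})$, and $p_1$ gives $O(t^{-2})$.

\subsection{Optimality among distributed controls}

Let $d=\dim\Omega\ge2$. By a \emph{flat tube} we mean an open set $U\subset\Omega$ isometric to $O\times\Gamma$, where $O\subset\R^{d-1}$ is open and nonempty, and $\Gamma$ is a circle or an open segment. In the second case we require both ends of the tube to lie on $\partial\Omega$. Examples are a thin neighborhood of a closed geodesic in a flat torus, and a strip in a rectangle, parallel to one side.

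For constant gains on the torus, the next obstruction is due to \cite{AL}. Adding a corrector to the usual quasimode extends it to arbitrary controls, including those that increase the energy.

\begin{thm}\label{T5}
Suppose that $U\subset\Omega$ is a flat tube, and let $h$ be continuous on $[0,\infty)$. Assume that for every $y_0$ with $\|y_0\|_1\le1$ there is $f\in L^1_{\rm loc}([0,\infty);L^2(\Omega))$, vanishing on $U$, such that the solution of $u_{tt}-\Delta u=f$ satisfies $\|y(t)\|\le h(t)$ for all $t\ge0$. Then
$$
\limsup_{t\to\infty}\,t\,h(t)>0 .
$$
\end{thm}

In particular, if \eqref{schr} holds and $a$ vanishes on a flat tube, the scalar feedbacks (b) and (c) attain the best rate available to any control supported in the support of $a$.

\begin{proof}
Use coordinates $(x',x_d)\in O\times\Gamma$, and fix a nonzero $\varphi\in C_c^\infty(O)$. For $\lambda=2\pi n/|\Gamma|$, with $n$ a large integer, put
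$$
\psi=\frac{e^{i\lambda t}}\lambda\sin(\lambda x_d)\Big(\varphi(x')+\frac t{2i\lambda}\Delta_{x'}\varphi(x')\Big),
$$
extended by zero outside $U$. Then $\psi(t)\in D(P)$ and
$$
\psi_{tt}-\Delta\psi=-\frac{t\,e^{i\lambda t}}{2i\lambda^2}\sin(\lambda x_d)\,\Delta_{x'}^2\varphi .
$$
The vector $\Psi=(P^{1/2}\psi,\psi_t)$ satisfies
$$
\|\Psi(0)\|\gtrsim1,\qquad\|\Psi(0)\|_1\lesssim\lambda,\qquad\|\Psi(t)\|\lesssim1\quad(0\le t\le\lambda).
$$
Take $y_0=\Psi(0)/\|\Psi(0)\|_1$ and the corresponding control $f$. Since $f$ vanishes on $U$,
$$
\Big|\frac d{dt}\langle y,\Psi\rangle\Big|=|\langle u_t,\psi_{tt}-\Delta\psi\rangle_{L^2}|\lesssim\lambda^{-2}\,t\,h(t).
$$
We have $\langle y_0,\Psi(0)\rangle\gtrsim1/\lambda$. Integrating over $[0,\lambda]$ and multiplying by $\lambda$ gives
$$
1\lesssim\lambda h(\lambda)+\frac1\lambda\int_0^\lambda t\,h(t)\,dt .
$$
If $th(t)\to0$, the right-hand side tends to zero as $n\to\infty$, a contradiction.
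\end{proof}

\subsection{Stabilization of waves with sign-changing damping}

Let $\Omega=(0,\pi)^d$, and let $a\in L^\infty(\Omega)$ be real. Put $\nu=\|\max(-a,0)\|_{L^\infty}$ and
$$
\delta(a)=\inf\Big\{\int_\Omega a|\varphi|^2:\ \varphi\text{ is a Dirichlet eigenfunction},\ \|\varphi\|_{L^2}=1\Big\}.
$$
In dimension one, Chen, Fulling, Narcowich and Sun \cite{CFNS} proposed $\delta(a)>0$ as a condition for exponential stability. It is insufficient for large constant gains \cite{Fr}. It is sufficient for small ones if $a$ has bounded variation \cite{FZ}. For the gain $\mu/t$, the number $\delta(a)$ determines the decay exponent in every dimension.

\begin{thm}\label{T6}
Suppose that $\Omega=(0,\pi)^d$, that $a\in L^\infty(\Omega)$ is real, and that $p$ satisfies \eqref{gain}.
\begin{enumerate}
\item If $0<\theta<\mu\delta(a)$ and $k\ge\theta/2+\mu\nu$ is an integer, then
$$
E(t)\le C(1+t)^{-\theta}\|y_0\|_k^2,\qquad y_0\in D(A^k).
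$$
\item If $\theta>\mu\delta(a)$, then $E(t)=O(t^{-\theta})$ fails for all data outside a closed hyperplane of $H$, and hence for some data in $\bigcap_kD(A^k)$.
\end{enumerate}
In particular, there exist $\mu,\theta>0$ with $E(t)=O(t^{-\theta})$ for all $y_0\in D(A)$ if and only if $\delta(a)>0$.
\end{thm}

\begin{proof}
The eigenvalues of $P$ are integers. If $\delta(a)>0$, then (W) holds with $\ell=\frac12$ and $\delta_0=\delta(a)$. In all cases $\delta_*=\delta(a)/2$. Both assertions follow from Proposition \ref{P1} and Theorem \ref{T3} with $\rho=\theta/2$. For the last statement, note that $k=1$ is admissible when $\mu$ is small.
\end{proof}

The decay in Theorem \ref{T6} cannot in general be obtained with a constant gain, however small.

\begin{prop}
On $(0,\pi)^2$, let $a=-1$ for $x_1<\pi/2$ and $a=3$ for $x_1>\pi/2$. Then $\delta(a)=1$. For every real constant gain $q\ne0$, equation \eqref{wave} has an exponentially growing solution with data in $D(A)$.
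\end{prop}

\begin{proof}
In a given eigenspace, the functions $\sin(jx_1)\sin(nx_2)$ have distinct $n$, so they are orthogonal for the weight $a$. Each has half of its mass on either side of $x_1=\pi/2$. Thus $\delta(a)=1$.

After a reflection if necessary, $qa=-b$ on the left half and $qa=b'$ on the right half, with $b,b'>0$. For complex $\xi$ with $|\xi-2|\le\frac12$, and for large $n$, define with principal square roots
$$
z=\frac b2+i\Big(n^2+\xi^2-\frac{b^2}4\Big)^{1/2},\qquad\eta=\big((b+b')z-\xi^2\big)^{1/2}.
$$
Let $w(x_1)$ equal $\sin(\xi x_1)$ on the left half and a multiple of $\sinh(\eta(\pi-x_1))$ on the right half. Then $e^{zt}w(x_1)\sin(nx_2)$ solves the equation on each half. The multiple can be chosen so that $w$ is $C^1$ if
$$
\sin\frac{\pi\xi}2+\frac\xi\eta\cos\frac{\pi\xi}2\,\tanh\frac{\pi\eta}2=0 .
$$
As $n\to\infty$ we have $\eta\sim e^{i\pi/4}((b+b')n)^{1/2}$. The second term is therefore holomorphic on the disk and tends to zero uniformly. Rouch\'e's theorem gives a root for every large $n$, and $\re z\to b/2>0$.
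\end{proof}

\end{document}
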